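# Root-n Estimation of Quantile Sensitivities for Nondegenerate Simulation Models with Kinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong (2009) expressed a quantile sensitivity as the conditional mean of a pathwise derivative and estimated it at a rate slower than $n^{-1/3}$. Kernel smoothing later gave $n^{-2/5}$, while the known estimators with rate $n^{-1/2}$ use analytical information about the model. We give an estimator that only runs the simulator, at Gaussian inputs of its own choosing, and satisfies a central limit theorem at rate $n^{-1/2}$, where $n$ counts every run. Besides Hong's conditions for the representation, we assume a positive density and a differentiable conditional mean at the quantile, a nondegenerate input gradient near the quantile, and moments of all orders. We also assume a locally Lipschitz output and two regularity conditions with known exponents: finite $r$-variation of the slope along random arcs, and $\gamma$-Hölder continuity of the gradient in conditional mean. Neither second derivatives nor monotonicity are needed, and the pathwise derivative may jump. The rate is minimax optimal. For $\gamma<1$, no method that fixes its inputs in advance beats $n^{-2/(5-\gamma)}$ in the worst case. Under the conditions of Hong's central limit theorem alone, no method beats $n^{-2/5}$ in the worst case.

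*Subject classifications:* simulation: sensitivity analysis, efficiency; quantile; value-at-risk.

## 1. Introduction

When a design is judged by a value-at-risk or a service-level percentile, improving it calls for the derivative of a quantile. Let $q_\alpha(\theta)$ be the $\alpha$-quantile of a simulation output $h(\theta,X)$. Under conditions recalled in §2, Hong (2009) proved that

$$q_\alpha'(\theta)=\mathrm E[\partial_\theta h(\theta,X)\mid h(\theta,X)=q_\alpha(\theta)].\tag{1}$$

He estimated this quantity by batching $n$ independent runs. His central limit theorem (Theorem 5 of that paper) has a rate strictly slower than $n^{-1/3}$.

The rate is slow because few independent runs land near the quantile. A simulator can, however, be rerun with modified random inputs, so an algorithm can search for the quantile level. We show that such a search can be made unbiased, with finite variance and finite expected cost. It works for nondegenerate models with the kinks that maximum and minimum operations create.

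### 1.1. Literature Review

One group of methods uses only simulation output. The kernel estimator of Liu and Hong (2009) reaches $n^{-2/5}$, the optimal rate for a twice differentiable regression function (Stone 1980). Jiang and Fu (2016) treat dependent data. For independent runs without pathwise derivatives, the recent finite-difference scheme of Cao et al. (2026) has a rate arbitrarily close to $n^{-1/3}$.

A second group reaches $n^{-1/2}$ by using the structure of the model. Conditional Monte Carlo needs a tractable conditional distribution or change of variables (Fu et al. 2009, Feng and Liu 2016). Generalized likelihood ratio and Malliavin estimators need first and second derivatives with respect to the random inputs (Peng et al. 2018, Krishnamurthy and Snow 2026). Peng et al. (2017) give a common limit theory for the kernel, conditional and likelihood ratio estimators.

Root finding along lines is established in reliability analysis (Papaioannou et al. 2013) and in numerical smoothing (Bayer et al. 2024). The work closest to ours is Mangoubi and Edelman (2015). They intersect a level set with random great circles, observe that the natural weights have infinite variance, and repair them by integral geometry. Their algorithms call a Jacobian oracle and a nonlinear solver. We use neither, and we charge for every run spent on locating and weighting crossings.

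Our construction borrows several ideas:

- Rice's crossing formula (see Azaïs and Wschebor 2009);
- the power heuristic for combining sampling directions (Veach and Guibas 1995);
- Lipschitz search (Shubert 1972);
- randomized telescoping (McLeish 2011, Rhee and Glynn 2015).

Giles and Haji-Ali (2024) use a related refinement, path branching, for digital options.

### 1.2. Contributions and Organization

Section 2 states the assumptions. They add regularity and nondegeneracy in the random inputs to Hong's conditions for (1). Under these assumptions, §3 constructs an unbiased estimator of a density and a probability sensitivity with finite variance and finite expected cost.

Our main result is Theorem 2 in §4. If the conditional mean in (1) is also differentiable at the quantile, it gives a central limit theorem at rate $n^{-1/2}$. To our knowledge, this rate has not been obtained for nonsmooth models from simulator runs alone.

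In §5 we prove three worst-case lower bounds. They show that the rate is optimal, that adaptive choice of inputs is necessary when $\gamma<1$, and that some assumption beyond Hong's is unavoidable. In §6 we verify the added assumptions for several models, including Hong's portfolio example and, at all but finitely many levels, his inventory example. Section 7 concludes.

## 2. Problem Definition

Write $X=(Z,W)$, where $Z$ is standard normal in $\mathbb R^d$ and $W$ is an arbitrary independent random element. Continuous inputs can be generated from $Z$ by inversion, and $W$ holds whatever is not to be perturbed. A *run* evaluates $h$ and $\partial_\theta h$ at a chosen point $(\theta,z,w)$. Cost is the number of runs.

Fix $\alpha\in(0,1)$ and $\theta$ in an open interval $\Theta$. Put $q=q_\alpha(\theta)$, $q'=q_\alpha'(\theta)$, and

$$H(z)=h(\theta,z,W),\quad Y=H(Z),\quad D(z)=\partial_\theta h(\theta,z,W),\quad G(z)=\nabla H(z),\quad \Gamma=(D,G).$$

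A derivative is set to zero where it does not exist. The estimator never evaluates $G$. Let $f$ be the density of $Y$ near $q$, and let $g(t)=\mathrm E[D(Z)\mid Y=t]$. We write $\mathrm E[\,\cdot\,;A]$ for an expectation restricted to the event $A$.

**Assumption 1.** *We have $f(q)>0$, and the following hold for each parameter value in $\Theta$.*

*(a) The derivative $\partial_\theta h(\theta,X)$ exists w.p.1, and $h(\cdot,X)$ is Lipschitz on $\Theta$ with an integrable constant.*

*(b) The output has a continuous density near $q$. Its distribution function has a $\theta$-derivative that is continuous in $(t,\theta)$ at $t=q$.*

*(c) The function $g$ is continuous at $q$.*

Parts (a)–(c) are Assumptions 1–3 of Hong (2009). His Theorems 1 and 2 then give

$$\partial_\theta\Pr\{h(\theta,X)\le t\}\big|_{t=q}=-f(q)g(q),\qquad q'=g(q).\tag{2}$$

Let $V$ be an independent copy of $Z$. For $s\in[0,1]$, define

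$$Z_s=Z\cos s+V\sin s,\qquad V_s=V\cos s-Z\sin s,\qquad y(s)=H(Z_s).$$

For each $s$, the pair $(Z_s,V_s)$ has the law of $(Z,V)$. We call this property *stationarity*.

**Assumption 2.** *The function $H$ is locally Lipschitz, and $D(Z)$ has moments of all orders. There are an integer $r\ge1$ and a random variable $S$ with moments of all orders such that, w.p.1, $y'$ agrees almost everywhere with a function $v$ satisfying*

$$\sup_s|v(s)|\le S,\qquad \sum_i|v(s_{i+1})-v(s_i)|^r\le S^r$$

*for every finite increasing sequence $(s_i)$ in $[0,1]$.*

With $r=1$, the slope has bounded variation, which allows kinks. Larger $r$ allows slopes that are only $1/r$-Hölder. Since $|G(Z)\cdot V|\le S$, the gradient $G(Z)$ also has moments of all orders.

For $\delta\in\{1,\frac12,\frac14,\dots\}$, let

$$O_\delta=|\Gamma(Z_\delta)-\Gamma(Z)|+\frac1\delta\int_0^\delta|\Gamma(Z_s)-\Gamma(Z)|\,ds .$$

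**Assumption 3.** *There are $\gamma,\rho_0\in(0,1]$ and $C_0<\infty$ such that, for $0<\rho\le\rho_0$ and dyadic $\delta\le\rho$,*

$$\text{(a)}\ \ \mathrm E\big[|G(Z)|^{-(r+3)};\,|Y-q|\le\rho\big]\le C_0\rho,\qquad \text{(b)}\ \ \mathrm E\big[O_\delta;\,|Y-q|\le\rho\big]\le C_0\rho\,\delta^\gamma .$$

Part (a) limits how flat the output can be near the quantile. Part (b) asks for continuity only in the mean, so $D$ and $G$ may jump. By adjusting $\rho_0$ and $C_0$, we may also assume that $f$ exists and is at most $C_0$ on $[q-\rho_0,q+\rho_0]$.

## 3. An Unbiased Estimator of Probability Sensitivity

Rice's formula suggests estimating $f(t)$ by summing $1/|y'(s)|$ over the solutions of $y(s)=t$. There are two obstacles. Nearly tangential crossings can make the variance infinite, and finitely many runs cannot locate all crossings. We handle the first by comparing the slope with slopes in other directions, and the second by randomized bisection.

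Let $k=r+2$ and fix $0<\kappa\le\gamma/(r+4)$. One replication draws $W$, independent standard normal vectors $Z,V,V^1,\dots,V^k$, and an independent uniform variable $U$ on $(0,1)$.

Let $\mathcal P_\ell$ consist of the $2^\ell$ dyadic *cells* $I=[s,s+\delta]\subset[0,1]$ of length $\delta=2^{-\ell}$. Set $\chi_I(t)=1$ if exactly one of $y(s)$ and $y(s+\delta)$ exceeds $t$, and $\chi_I(t)=0$ otherwise. In the first case we say that $I$ *crosses* $t$. The slope vector $m(I)\in\mathbb R^{k+1}$ has entries

$$m_0(I)=\frac{y(s+\delta)-y(s)}{\delta},\qquad m_j(I)=\frac{H(Z_s\cos\delta+V^j\sin\delta)-y(s)}{\delta},\quad 1\le j\le k.$$

Because $Z_{s+\delta}=Z_s\cos\delta+V_s\sin\delta$, all entries have the same form. With $\|m\|^{r+1}=\sum_{j=0}^k|m_j|^{r+1}$ and $u_\ell=2^{-\kappa\ell}$, define

$$\omega_u(m)=\frac{(k+1)|m_0|^r}{\max\{\|m\|,u\}^{r+1}},\qquad \phi_I(t)=\chi_I(t)\,\omega_{u_\ell}(m(I))\,\big(1,D(Z_s)\big)\in\mathbb R^2 .$$

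If $I'$ and $I''$ are the left and right halves of $I$, put $\Delta_I=\phi_{I'}+\phi_{I''}-\phi_I$.

Give the cell $I=[s,s+\delta]\in\mathcal P_\ell$ the score

$$(\ell+1)^{-2}\big(1+|y(s)-t|/\delta\big)^{-2}.$$

Let $\pi_I(t)$ be the smallest score among $I$ and the cells containing it. The estimator is

$$\xi(t)=(\xi_1(t),\xi_2(t))=\phi_{[0,1]}(t)+\sum_I\frac{1\{U\le\pi_I(t)\}}{\pi_I(t)}\,\Delta_I(t).\tag{3}$$

To compute it, start from $[0,1]$ and bisect a cell whenever $U\le\pi_I(t)$. The slopes $m_1,\dots,m_k$ are needed only for cells that cross $t$. The initial cell takes at most $k+2$ runs, and each bisection takes at most $2k+1$ more. The search stops, because a bisected cell has $(\ell+1)^2\le1/U$. Let $c(t)$ be the total number of runs.

We first bound the combined weight of the crossings.

**Lemma 1.** *Under Assumption 2, $\sum_{I\in\mathcal P_\ell}\chi_I(t)|m_0(I)|^r\le2S^r$ for all $\ell$ and $t$.*

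*Proof.* Read from left to right, the crossing cells have slopes of alternating sign. The slope $m_0(I)$ is the mean of $v$ over $I$. Hence $I$ has an interior point where $v$ has the sign of $m_0(I)$ and at least its magnitude. Between consecutive such points, $v$ changes by at least the magnitude of the later slope. All crossing cells after the first therefore contribute at most $S^r$ together. The first contributes at most $S^r$. □

For the rest of this section, put

$$\rho_1=\rho_0/4,\qquad \delta=2^{-\ell},\qquad u=u_\ell=\delta^\kappa,\qquad \Lambda=\delta^{-\kappa/(4r+40)},\qquad \langle\psi\rangle_\rho=\frac1{2\rho}\int_{q-\rho}^{q+\rho}\psi(t)\,dt .$$

Constants $C$ depend only on $d,r,\gamma,\kappa,\rho_0,C_0$ and the moments in Assumption 2. A quantity is *negligible* if it is $O(\delta^N)$ for every $N$. A variable with moments of all orders exceeds $\Lambda$ with negligible probability.

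**Lemma 2.** *Under Assumptions 1–3, $\langle\mathrm E|\Delta_I|\rangle_\rho\le C\Lambda^4\delta\,u^{r+2}$ for all $\ell$, all $I\in\mathcal P_\ell$ and all $0<\rho\le\rho_1$.*

*Proof.* By stationarity, take $I=[0,\delta]$. The function $\omega_1$ is bounded and Lipschitz, and $\omega_u(m)=u^{-1}\omega_1(m/u)$. Thus $\omega_u\le C/u$, and $\omega_u$ has Lipschitz constant at most $C/u^2$. Since $u/2\le u_{\ell+1}\le u$,

$$|\Delta_I(t)|\le Cu^{-1}\big(1+|D(Z)|+|D(Z_{\delta/2})|\big).\tag{4}$$

This settles the finitely many $\ell$ with $\Lambda\delta>\rho_1$, so assume $\Lambda\delta\le\rho_1$.

Let $B$ be the event that $S$, $|Z|+|V|$, $|V^1|,\dots,|V^k|$, $|\Gamma(Z)|$ and $|\Gamma(Z_{\delta/2})|$ are all at most $\Lambda$. By (4) and the Cauchy–Schwarz inequality, the contribution of $B^c$ is negligible. Write $V^0=V$, and set

$$\mu=(G(Z)\cdot V^j)_{j=0}^k,\qquad e=\sum_{J\in\{I,I',I''\}}|m(J)-\mu|+|D(Z_{\delta/2})-D(Z)|.$$

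*A pointwise bound.* We have $\omega_{u_{\ell+1}}(\mu)=\omega_u(\mu)$ when $\|\mu\|\ge u$. Hence each of the three weights in $\Delta_I$ differs from $\omega_u(\mu)$ by at most $C(u^{-2}e+u^{-1}1\{\|\mu\|<u\})$. There are three cases.

- If neither half crosses $t$, then $\Delta_I(t)=0$.
- If exactly one half crosses, then $I$ crosses too, and the two terms $\omega_u(\mu)(1,D(Z))$ cancel.
- If both halves cross, then $m_0(I')$ and $m_0(I'')$ have opposite signs. So $|\mu_0|\le e$, and $\omega_u(\mu)\le Cu^{-2}e$ because $\omega_u$ vanishes at $\mu_0=0$.

On $B$, a crossing forces $|t-Y|\le\Lambda\delta$. Therefore, on $B$,

$$|\Delta_I(t)|\le C\Lambda\big(u^{-2}e+u^{-1}1\{\|\mu\|<u\}\big)\,1\{|t-Y|\le\Lambda\delta\}.\tag{5}$$

Let $\rho'=\rho+\Lambda\delta$ and $F=\{|Y-q|\le\rho'\}$. Then $\delta\le\rho'\le\rho_0/2$, and

$$\big\langle1\{|\cdot-Y|\le\Lambda\delta\}\big\rangle_\rho\le\min\{1,\Lambda\delta/\rho\}\,1_F\le\frac{2\Lambda\delta}{\rho'}\,1_F .\tag{6}$$

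*The slope errors.* By Rademacher's and Fubini's theorems, w.p.1 we have $y'(s)=G(Z_s)\cdot V_s$ for almost every $s$. Also, $|V_s|\le|Z|+|V|$ and $|V_s-V|\le s(|Z|+|V|)$. For dyadic $\sigma$, it follows that

$$\Big|\frac{y(\sigma)-y(0)}\sigma-G(Z)\cdot V\Big|\le(|Z|+|V|)\big(O_\sigma+\sigma|G(Z)|\big).\tag{7}$$

The pairs $(Z,V^j)$ for $j\ge0$ and $(Z_{\delta/2},V^j)$ for $j\ge1$ all have the law of $(Z,V)$. Apply (7) to them with $\sigma\in\{\delta,\delta/2\}$. On $B\cap F$, both $Y$ and $y(\delta/2)$ lie within $2\rho'\le\rho_0$ of $q$. By Assumption 3(b) and the bound on $f$, each of these errors has expectation at most $C\Lambda^2\rho'\delta^\gamma$ on $B\cap F$.

The remaining parts of $e$ are controlled by $|\Gamma(Z_{\delta/2})-\Gamma(Z)|\le O_{\delta/2}$ and the identity $m_0(I'')=2m_0(I)-m_0(I')$. Hence

$$\mathrm E[e;B\cap F]\le C\Lambda^2\rho'\delta^\gamma.\tag{8}$$

*Small slopes.* Given $(Z,W)$, the vector $\mu$ is $|G(Z)|$ times a standard normal vector in $\mathbb R^{r+3}$. By Assumption 3(a),

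$$\Pr\{\|\mu\|<u,\ F\}\le Cu^{r+3}\,\mathrm E[|G(Z)|^{-(r+3)};F]\le Cu^{r+3}\rho'.\tag{9}$$

Combining (5), (6), (8) and (9) gives

$$\langle\mathrm E[|\Delta_I|;B]\rangle_\rho\le C\Lambda^4\delta\,(u^{-2}\delta^\gamma+u^{r+2}).$$

The choice of $\kappa$ ensures $\delta^\gamma\le u^{r+4}$, which proves the lemma. □

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and let $p=2+1/(2r+2)$.*

*(a) $\mathrm E\xi(t)=f(t)(1,g(t))$ for $t=q$ and for almost every $t$ with $|t-q|\le\rho_1$.*

*(b) $\mathrm E|\xi(q)|^p\le C$, and $\langle\mathrm E|\xi|^p\rangle_\rho\le C$ for all $\rho\le\rho_1$. Also, $\mathrm Ec(t)\le C$ for $|t-q|\le\rho_1$.*

*(c) As $\rho\to0$, $\big\langle\mathrm E|\xi(\cdot)-\xi(q)|^2+\mathrm E|c(\cdot)-c(q)|\big\rangle_\rho\to0$.*

*Proof. Moments.* Let $T_\ell(t)=\sum_{I\in\mathcal P_\ell}|\Delta_I(t)|$. Lemma 2 gives $\langle\mathrm ET_\ell\rangle_\rho\le C\Lambda^4u^{r+2}$. Lemma 1 gives

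$$T_\ell(t)\le CS^rMu^{-(r+1)},\qquad M=1+\max_{0\le i\le2^{\ell+1}}|D(Z_{i\delta/2})|.$$

By a union bound, the event $\{\max(S,M)>\Lambda\}$ has negligible probability. Its contribution to $\mathrm E[(1+S)^{2p}T_\ell^p]$ is then negligible as well. Outside this event, $T_\ell^{p-1}\le C(\Lambda/u)^{r+3/2}$. Since $2p\le9/2$,

$$\big\langle\mathrm E[(1+S)^{2p}T_\ell^p]\big\rangle_\rho\le C\Lambda^{r+10}u^{1/2}=C\,2^{-\kappa\ell/4}.\tag{10}$$

If $\Delta_I(t)\ne0$, then $y$ takes the value $t$ in $I$. For every cell $J\supseteq I$, the value of $y$ at the left endpoint of $J$ is then within $S|J|$ of $t$. So $\pi_I(t)\ge(\ell+1)^{-2}(1+S)^{-2}$, and

$$|\xi(t)|\le|\phi_{[0,1]}(t)|+(1+S)^2\sum_{\ell\ge0}(\ell+1)^2T_\ell(t).$$

Minkowski's inequality and (10) give $\langle\mathrm E|\xi|^p\rangle_\rho\le C$.

*Mean.* Let $A_\ell=\sum_{I\in\mathcal P_\ell}\phi_I$. By (10), we may integrate (3) term by term, first over $U$. The series telescopes, so $\mathrm EA_\ell\to\mathrm E\xi$ in $L^1[q-\rho_1,q+\rho_1]$.

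Let $\psi$ be continuous and supported in that interval. Write $m=m([0,\delta])$, and let $\bar\psi_\delta$ be the mean of $\psi$ between $y(0)$ and $y(\delta)$. The set where $\chi_{[0,\delta]}=1$ has length $\delta|m_0|$. By stationarity,

$$\int\psi(t)\,\mathrm EA_\ell(t)\,dt=\mathrm E\big[|m_0|\,\omega_u(m)\,(1,D(Z))\,\bar\psi_\delta\big].$$

Here $|m_0|\omega_u(m)\le k+1$. As $\ell\to\infty$, we have $m\to\mu$ and $\bar\psi_\delta\to\psi(Y)$ w.p.1. By Assumption 3(a), $\mu\neq0$ w.p.1 on $\{\psi(Y)\ne0\}$. Dominated convergence gives the limit

$$\mathrm E\Big[\frac{(k+1)|\mu_0|^{r+1}}{\|\mu\|^{r+1}}(1,D(Z))\psi(Y)\Big]=\mathrm E[(1,D(Z))\psi(Y)].$$

The equality holds because $\mu_0,\dots,\mu_k$ are exchangeable given $(Z,W)$. This proves (a) for almost every $t$.

*Cost.* For $|t-q|\le\rho_1$, the expected number of bisected cells in $\mathcal P_\ell$ is at most

$$\frac{\mathrm E(1+|Y-t|/\delta)^{-2}}{(\ell+1)^2\,\delta}\le\frac{2C_0+2\delta/\rho_0^2}{(\ell+1)^2}.\tag{11}$$

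To see this, split according to whether $|Y-q|\le\rho_0$. Summing over $\ell$ gives $\mathrm Ec(t)\le C$.

*Continuity.* W.p.1, $y(s)\ne q$ at every dyadic $s$, and $U\ne\pi_I(q)$ for every $I$. Only cells with $(\ell+1)^2\le1/U$ can be bisected, whatever the level $t$, and each $\pi_I$ is continuous. Thus $\xi(t)\to\xi(q)$ as $t\to q$, and the search uses the same runs for all $t$ close enough to $q$.

Let $\tau$ be an independent uniform variable on $[-1,1]$. As $\rho\to0$, the variables $\xi(q+\rho\tau)$ converge w.p.1 and are bounded in $L^p$ with $p>2$. Hence $\mathrm E|\xi(q)|^p\le C$, and they converge in $L^2$. Continuity of $f$ and $g$ at $q$ now gives (a) at $t=q$.

Finally, the cost of bisecting cells in $\mathcal P_\ell$ is bounded for each $\ell$, so it converges in $L^1$. The summable bound (11) then gives $\mathrm E|c(t)-c(q)|\to0$. □

**Remark.** By (2), $-\xi_2(q)$ is an unbiased estimator of the probability sensitivity in Theorem 1 of Hong (2009). Neither $S$ nor any Lipschitz constant has to be known.

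## 4. A Root-n Estimator of Quantile Sensitivity

Fix $\lambda\in(0,1)$ and a budget of $n$ runs. Spend $n_1=\lfloor\lambda n\rfloor$ runs on independent copies of $Y$, and let $\hat q$ be their $\lceil n_1\alpha\rceil$th order statistic. Spend the rest on independent replications $\xi^{(1)}(\hat q),\xi^{(2)}(\hat q),\dots$, discarding an unfinished one. If $N$ replications are completed, set

$$\hat Q_n=\frac{\sum_{i\le N}\xi^{(i)}_2(\hat q)}{\sum_{i\le N}\xi^{(i)}_1(\hat q)},$$

with $\hat Q_n=0$ if the denominator vanishes.

We say that a family of models has *common constants* if three conditions hold:

- Each model satisfies Assumptions 1–3.
- The models share $d,r,\gamma,\rho_0,C_0$ and the bounds on each moment in Assumption 2.
- On $[q-\rho_0,q+\rho_0]$, each model has $1/C_0\le f\le C_0$ and $|g(t)-g(q)|\le C_0|t-q|$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold.*

*(a) $\hat Q_n-q'=g(\hat q)-g(q)+O_p(n^{-1/2})$. In particular, $\hat Q_n$ is consistent.*

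*(b) If $g$ is differentiable at $q$, then $\sqrt n(\hat Q_n-q')\Rightarrow N(0,\sigma^2)$, where*

$$\sigma^2=\frac1{f(q)^2}\left\{\frac{g'(q)^2\,\alpha(1-\alpha)}{\lambda}+\frac{\mathrm Ec(q)\,\mathrm{Var}[\xi_2(q)-q'\xi_1(q)]}{1-\lambda}\right\}<\infty .$$

*(c) Over any family with common constants,*

$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup\Pr\{|\hat Q_n-q'|>Kn^{-1/2}\}=0.$$

*Proof.* Since $f(q)>0$, we have $\sqrt{n_1}(\hat q-q)\Rightarrow N(0,\alpha(1-\alpha)/f(q)^2)$ (Serfling 1980, §2.3.3). Near $q$, the density of $\hat q$ is

$$n_1f(t)\Pr\{\mathrm{Bin}(n_1-1,\Pr\{Y\le t\})=\lceil n_1\alpha\rceil-1\}.$$

By Stirling's formula this is at most $C\sqrt n$, where $C$ may now depend on $\alpha$ and $\lambda$. For $\psi\ge0$, fixed $K$ and large $n$, it follows that

$$\mathrm E[\psi(\hat q);|\hat q-q|\le Kn^{-1/2}]\le CK\langle\psi\rangle_{K/\sqrt n}.\tag{12}$$

Hence $\psi(\hat q)\to0$ in probability whenever $\langle\psi\rangle_\rho\to0$. Also, with probability tending to one, $\hat q$ is a level at which Theorem 1(a) holds.

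For the analysis, evaluate each replication at $q$ as well, using the same random variables. Let $\zeta^{(i)}(t)=\xi^{(i)}(t)-f(t)(1,g(t))$. Condition on $\hat q$, and use Theorem 1(c) with (12). Kolmogorov's and Markov's inequalities give

$$\max_{j\le n}\Big|\sum_{i\le j}[\zeta^{(i)}(\hat q)-\zeta^{(i)}(q)]\Big|=o_p(\sqrt n),\qquad \sum_{i\le n}|c^{(i)}(\hat q)-c^{(i)}(q)|=o_p(n).$$

Let $\nu=\lfloor(n-n_1)/\mathrm Ec(q)\rfloor$. The second relation and the law of large numbers imply $N/\nu\to1$ in probability. We can then replace $N$ by $\nu$, as is usual under a budget constraint (Glynn and Whitt 1992). Indeed, Kolmogorov's inequality gives $\sum_{i\le N}\zeta^{(i)}(q)-\sum_{i\le\nu}\zeta^{(i)}(q)=o_p(\sqrt n)$. Therefore

$$\bar\zeta:=\frac1N\sum_{i\le N}\zeta^{(i)}(\hat q)=\frac1\nu\sum_{i\le\nu}\zeta^{(i)}(q)+o_p(n^{-1/2}).$$

When the denominator of $\hat Q_n$ is nonzero,

$$\hat Q_n-g(\hat q)=\frac{\bar\zeta_2-g(\hat q)\bar\zeta_1}{f(\hat q)+\bar\zeta_1}.\tag{13}$$

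Since $f$ and $g$ are continuous at $q$ and $q'=g(q)$,

$$\hat Q_n-q'=g(\hat q)-g(q)+\frac1{f(q)\nu}\sum_{i\le\nu}\big[\xi_2^{(i)}(q)-q'\xi_1^{(i)}(q)\big]+o_p(n^{-1/2}).$$

The summands are i.i.d., centered, square integrable and independent of $\hat q$. This proves (a). The delta method and the central limit theorem prove (b).

For (c), every bound below is uniform over the family. The lower bound on $f$ and Chebyshev's inequality give $\hat q-q=O_p(n^{-1/2})$, so $g(\hat q)-g(q)=O_p(n^{-1/2})$. By (12) and Theorem 1(b), $\mathrm E[|\xi(\hat q)|^2\mid\hat q]=O_p(1)$. Kolmogorov's inequality then gives $\max_{j\le n}|\sum_{i\le j}\zeta^{(i)}(\hat q)|=O_p(\sqrt n)$.

The bound on $\mathrm Ec(t)$ and Markov's inequality give $n/N=O_p(1)$. Thus $\bar\zeta=O_p(n^{-1/2})$. Finally, $|g(q)|\le C_0\mathrm E|\xi_2(q)|\le C$, and (13) gives the claim. □

**Remarks.** (1) Hong's central limit theorem requires a continuously differentiable $f$ and a bounded $g''$. Part (b) needs only a continuous $f$ and the existence of $g'(q)$, together with Assumptions 2 and 3.

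(2) Suppose that $\sigma>0$ in part (b). Split the budget into a fixed number $b\ge2$ of equal parts, and compute the estimator on each. The Student interval with $b-1$ degrees of freedom is then asymptotically exact.

The pathwise derivative can be replaced by function values. Let $D_\delta(z)=[h(\theta+\delta,z,W)-H(z)]/\delta$.

**Corollary 1.** *Suppose that Assumptions 1–3 hold, that $[\theta,\theta+1]\subset\Theta$, and that the Lipschitz constant in Assumption 1(a) has moments of all orders. Suppose also that Assumption 3(b) holds with $|D_\delta(Z)-D(Z)|$ in place of $O_\delta$. Then Theorems 1 and 2(a), (b) remain true when $\phi_{[s,s+\delta]}$ uses $D_\delta(Z_s)$ instead of $D(Z_s)$.*

*Proof.* In Lemma 2, add to $e$ the terms $|D_\delta-D|(Z)$, $|D_{\delta/2}-D|(Z)$ and $|D_{\delta/2}-D|(Z_{\delta/2})$. They satisfy (8) by hypothesis and stationarity. The difference quotients are bounded by the Lipschitz constants at the corresponding inputs, which we include in (4), $B$ and $M$. In the computation of the mean, $D_\delta(Z)\to D(Z)$ under the same domination. Each crossing cell costs one more run. The rest is unchanged. □

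## 5. Limits on the Rate of Convergence

An *algorithm* makes at most $n$ runs, at parameter values and inputs of its choice, and may randomize. It is *nonadaptive* if it chooses all these points before seeing any output. Independent sampling, quasi-Monte Carlo, and finite differences with common random numbers are nonadaptive.

Say that an algorithm *errs by $\epsilon$ on a family* if, for some model in the family, its error is at least $\epsilon$ with probability at least $1/4$.

**Theorem 3.** *There are families of models, each with a common bound on $|g''|$, for which the following hold for all large $n$.*

*(a) On a family with common constants and $r=\gamma=1$, every algorithm errs by $n^{-1/2}/8$.*

*(b) For each $\gamma\in(0,1)$, on a family with common constants, $r=1$ and this $\gamma$, every nonadaptive algorithm errs by $n^{-2/(5-\gamma)}/16$.*

*(c) On a family satisfying the conditions of Hong's Theorem 5, with $|D|\le1$ and $f=1$ near $q$, every algorithm errs by $n^{-2/5}/32$.*

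*Proof.* We take $d=1$ and estimate the sensitivity at $\theta=0$. Each family is the union over $n$ of the models below. Part (a) is the argument of Bakhvalov (1959), and the other parts use the two-hypothesis method (Tsybakov 2009, Chapter 2).

(a) Let $W$ be uniform on $\{1,\dots,2n\}$, and let $h=Z+\theta\beta_W$ with $\beta_j=\pm1$. Then $G=1$, $O_\delta=0$, and $g\equiv q'=(2n)^{-1}\sum_j\beta_j$. These models have common constants.

Draw the signs independently and fairly. At least $n$ of them remain unseen. An error below $n^{-1/2}/8$ confines their sum to an interval of length $\sqrt n/2$. This interval contains at most $\sqrt n/4+1$ attainable values, each of probability at most $n^{-1/2}$. The algorithm therefore succeeds with average probability at most $1/4+n^{-1/2}$.

For (b) and (c), fix a smooth $K:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $K(0)=1$. We use models

$$h=Y+\theta\beta K((Y-q)/b),\tag{14}$$

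where $\beta\in\{-1,0,1\}$ is a function of $W$ and is independent of $Y$. Take $\Theta$ small enough that $t\mapsto t\pm\theta K((t-q)/b)$ are diffeomorphisms. For the laws of $Y$ used below, Assumption 1 then holds, and

$$g(t)=\mathrm E\beta\cdot K((t-q)/b),\qquad q'=\mathrm E\beta.$$

We use two standard facts. First, signs with means $\eta$ and $-\eta$ have Kullback–Leibler divergence at most $4\eta^2$ when $\eta\le1/2$. Second, by Pinsker's inequality, every test between two laws with divergence at most $1/8$ has average error probability at least $3/8$.

(b) Let $W=(W_1,W_2)$ have independent components, uniform on $[0,1)$ and on $\{1,\dots,L\}$. Given shifts $s_j\in[0,1)$ and values $\beta_j$, put

$$Y=Z+[(W_1+s_{W_2})\bmod1],\qquad\beta=\beta_{W_2}.$$

The law of $Y$ is fixed and smooth, and $Y$ is independent of $W_2$. Take $b=n^{-1/(5-\gamma)}$. Call the model admissible if $\mathrm E|\beta|\le2b^\gamma$ and $|\mathrm E\beta|\le b^2$.

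Admissible models have $G=1$, $|D|\le1$, and uniformly bounded $g'$ and $g''$. Moreover,

$$O_\delta\le C|\beta|\min\{1,\delta(|Z|+|V|)/b\}.$$

On $\{|Y-q|\le1\}$, the variable $Z$ is bounded. Hence

$$\mathrm E[O_\delta;|Y-q|\le\rho]\le C\rho\,b^\gamma\min\{1,\delta/b\}\le C\rho\,\delta^\gamma,$$

and the admissible models have common constants.

Draw the shifts independently and uniformly. Under hypothesis $\pm$, draw the $\beta_j$ independently of each other and of the shifts. Each is nonzero with probability $b^\gamma$, and is then a sign with mean $\pm\eta$, where $\eta=b^{2-\gamma}/8$. For large $L$, with probability at least $0.95$, the model is admissible and $\pm q'\ge b^2/16$.

Reveal the shifts to the algorithm after it has chosen its points. A run depends on $\beta_j$ only if its value of $Y$ is within $b$ of $q$. The points do not depend on the shifts, so this has probability at most $2b$ for each run. The divergence between the hypotheses is therefore at most

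$$2nb\cdot4b^\gamma\eta^2=1/8.$$

The sign of the estimate is thus wrong with average probability at least $3/8$. Since $3/8-0.05>1/4$, part (b) follows.

(c) Take $b=n^{-1/5}$, $L=\lceil1/b\rceil$ and a rational $\eta\in[b^2/32,b^2/16]$. Let $W$ be uniform on a large finite set whose elements carry labels $(i,\beta)\in\{1,\dots,L\}\times\{-1,1\}$. Under hypothesis $\pm$, the label $(i,\beta)$ occurs in the exact proportion $(1\pm\beta\eta)/(2L)$.

Put $Y=(i-1+\Phi(Z))/L$, where $\Phi$ is the standard normal distribution function. Then $Y$ is uniform and independent of $\beta$, so $q=\alpha$ and $q'=\pm\eta$. The density is constant near $q$, $g''$ is uniformly bounded, and Hong's batch estimates are bounded and nondegenerate. The conditions of his theorem therefore hold.

Assign the labels in random order. As the set grows, the labels of $n$ adaptively chosen distinct elements converge in total variation to independent draws. Reveal $i$ for each element visited. Its sign affects a run only if $[(i-1)/L,i/L]$ meets $(q-b,q+b)$, which has probability at most $6b$. For independent draws, the divergence is at most $6nb\cdot4\eta^2<1/8$. For a large enough set, the sign of the estimate is therefore wrong with average probability above $1/4$. □

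Part (a) and Theorem 2(c) show that $n^{-1/2}$ is the minimax rate. Part (b) shows that, for $\gamma<1$, this rate requires inputs that respond to earlier outputs.

## 6. Examples

We now check Assumptions 2 and 3. We do not reverify Assumption 1 or the differentiability of $g$, both of which Hong's central limit theorem also requires. The first result shows that unconditional bounds give Assumption 3 at almost every level.

**Proposition 1.** *Let $0<\gamma<\gamma'\le1$.*

*(a) Suppose that $\mathrm E|\Gamma(Z_s)-\Gamma(Z)|\le Cs^{\gamma'}$ for $s\in(0,1]$, and that $\mathrm E[|G(Z)|^{-(r+3)};Y\in J]<\infty$ for an open interval $J$. Then Assumption 3 holds at almost every level $q\in J$.*

*(b) Suppose that $O_\delta\le R\delta^{\gamma'}$, where $R$ has moments of all orders. Then Assumption 3(b) holds at every level near which $Y$ has a bounded density.*

*Proof.* (a) The measure

$$\mathcal M(A)=\mathrm E\Big[|G(Z)|^{-(r+3)}+\sum_{\ell\ge0}2^{\gamma\ell}O_{2^{-\ell}};\ Y\in A\cap J\Big]$$

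is finite. By the Hardy–Littlewood maximal inequality, $\sup_{\rho>0}\mathcal M([q-\rho,q+\rho])/\rho$ is finite for almost every $q$. Choose $\rho_0$ so that $[q-\rho_0,q+\rho_0]\subset J$.

(b) Split according to whether $R\le\delta^{\gamma-\gamma'}$. This gives $\mathrm E[O_\delta;|Y-q|\le\rho]\le C\rho\delta^\gamma+C\delta^2$, which suffices because $\delta\le\rho$. □

### 6.1. A Normal Portfolio

In the portfolio example of Hong (2009, §7.1), both $H$ and $D$ are affine in $Z$, and $G$ is a nonzero constant. Assumption 2 holds with $r=1$, and Assumption 3(a) is immediate. Proposition 1(b) gives Assumption 3(b) for every $\gamma<1$. Here $g$ is affine, so Theorem 2(b) applies at every $\alpha$.

### 6.2. Inventory and Queueing Models

Let $T(x)=-\log(1-\Phi(x))$, so that $E_i=T(Z_i)$, $1\le i\le d$, are independent standard exponential variables. Write $E=(E_1,\dots,E_d)$.

**Proposition 2.** *Suppose that $Y=P(E)$, where $P$ is continuous. Suppose that finitely many hyperplanes $\{L_j=0\}$ cut the positive orthant into regions on each of which $P$ and $D$ are affine in $E$. Then Assumption 2 holds with $r=1$. Assumption 3 holds for every $\gamma<1$ at all but finitely many levels $q$.*

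*Proof.* The normal hazard rate $T'$ is positive and satisfies $0<T''<1$ (Sampford 1953). In particular, $T$ and $T'$ have polynomial growth, and $D(Z)$ has all moments.

For a large constant $C$, the function $P+C\sum_j|L_j|$ is convex, because the gradient of $P$ jumps only in the normal direction across each hyperplane. So $P$ is a difference of two maxima of finitely many affine functions. Along the arc, each of these affine functions has its first two $s$-derivatives bounded by $R=C(1+|Z|+|V|)^2$. Adding $Rs^2/2$ makes each maximum convex, with slope bounded by $2R$. Thus $y'$ has total variation at most $8R$, which proves Assumption 2.

For each affine piece $a_0+a\cdot E$ of $P$, exclude the level $a_0$. Also exclude its value on any hyperplane $\{L_j=0\}$ on which it is constant. Let $q$ be any other level, and choose $\rho_0$ below half its distance from the excluded ones.

If $|Y-q|\le\rho_0$, the active piece has $|a\cdot E|\ge\rho_0$. Hence some $E_i$ with $a_i\neq0$ is bounded away from zero, and so is $|G(Z)|\ge|a_i|T'(Z_i)$. Every nonconstant affine function of $E$ has a bounded density, so $\Pr\{|Y-q|\le\rho\}\le C\rho$. This proves Assumption 3(a).

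For part (b), it suffices to treat small $\delta$. Put $\Lambda=\delta^{-(1-\gamma)/4}$. The event $\{|Z|+|V|>\Lambda\}$ contributes a negligible amount. Outside it, $E$ moves by at most $C\Lambda^2\delta$ for $s\le\delta$. If $E$ stays in one region, then $O_\delta\le C\Lambda^2\delta$. Otherwise $O_\delta\le C\Lambda^2$, and $|L_j(E)|\le C\Lambda^2\delta$ for some $j$.

Fix $j$ and a piece $a_0+a\cdot E$, and consider the event

$$\{|L_j(E)|\le C\Lambda^2\delta,\ |a_0+a\cdot E-q|\le\rho\}.$$

If the two linear parts are linearly independent, the pair has a bounded density, and the event has probability at most $C\Lambda^2\delta\rho$. If they are dependent, the event is empty for small $\delta$, by the choice of $\rho_0$. Hence $\mathrm E[O_\delta;|Y-q|\le\rho]\le C\Lambda^4\delta\rho=C\rho\delta^\gamma$. □

The total cost in the production-inventory model of Hong (2009, §7.2) is built from exponential demands by sums, maxima and minima. Its pathwise derivative is piecewise constant, so Proposition 2 applies. By Lindley's recursion, the proposition also applies to the time in system of a fixed customer in an $M/M/1$ queue that starts empty.

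## 7. Conclusions

Under Assumptions 1–3 and differentiability of $g$ at the quantile, a quantile sensitivity can be estimated at the optimal rate $n^{-1/2}$ from simulator runs alone. The model may have kinks, and its pathwise derivative may be discontinuous. The gain comes from choosing inputs adaptively, which is necessary when $\gamma<1$.

The method requires control of the input $Z$, a valid value of $r$, and a lower bound on $\gamma$. We have not optimized the variance constant or run numerical experiments, so we make no claim about small budgets. Steady-state outputs, and outputs that are discontinuous in $Z$, are not covered.
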